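# Learning from Similar and Dissimilar Data under Instance-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators who are asked whether two examples share a class make more mistakes on some pairs than on others. We study learning from Similar (S) and Dissimilar (D) pairs when every pair has its own unknown flip probability, bounded only by some $\eta<1/2$. We prove an equivalence that holds for every concept class and every family of input distributions: efficient statistical query learning from such pairs is possible if and only if it is possible from class labels with instance-dependent (Massart) noise. We also give a polynomial-time algorithm for halfspaces under an arbitrary distribution, which returns a classifier whose error on the noisy pairs is at most $\eta+\epsilon$. Neither algorithm uses the class prior, and both work for balanced classes. The main step shows that a model of the pair labels which passes a small family of correlation tests must predict like a single classifier applied to both instances.

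## 1 Introduction

A classifier is normally trained on instances that carry their own labels. When labels are sensitive or hard to judge, one can instead ask whether two instances belong to the same class. Bao et al. [2018] and Shimada et al. [2019] derived unbiased risk estimators from such answers. Dan et al. [2020] added noise, either on the pair (*pairing corruption*) or on the two underlying labels (*labeling corruption*). Their noise rates depend only on the classes, and they leave instance-dependent noise as future work.

That extension is not a matter of estimating more parameters. These methods discard one member of each pair and treat the answer as a noisy label for the other. The remaining signal is proportional to $2\pi-1$, where $\pi$ is the class prior, and instance-dependent noise can overwrite it. Bao et al. [2022] avoid the dependence on $\pi$ by fitting a product $h(x)h(x')$, but their guarantee needs a global minimizer of a nonconvex risk. The noise-robust methods of Wu et al. [2021] and Maheshwara and Manwani [2023] again assume instance-independent rates.

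For class labels, bounded instance-dependent noise [Massart and Nédélec, 2006] has a developed algorithmic theory. Halfspaces can be recovered under log-concave distributions [Diakonikolas et al., 2020]. Under any distribution, they can be learned to an error equal to the noise bound plus $\epsilon$ [Diakonikolas et al., 2019; Chen et al., 2020]. Applying the latter algorithms to $x\otimes x'$ gives a predictor of *pair* labels. That predictor need not be a product, so it does not provide a classifier.

In this paper we show that the theory for labels carries over to pairs. To our knowledge these are the first polynomial-time guarantees for classification under instance-dependent pairing corruption. Our contributions are:

- A reduction that turns a noise-tolerant statistical query (SQ) learner for labels into a learner for noisy pairs, for any concept class and distribution (Theorem 1).
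- The resulting equivalence between the two kinds of supervision (Theorem 2). In particular, halfspaces can be recovered from noisy pairs under log-concave distributions (Corollary 1).
- A distribution-free polynomial-time algorithm for halfspaces (Theorem 3). It contains the error guarantee of Diakonikolas et al. [2019] as a special case.

Several tools are borrowed. We fit the pair model by multiaccuracy boosting [Trevisan et al., 2009; Hébert-Johnson et al., 2018]. Running an SQ learner on simulated answers follows Feldman [2012], and testing on disagreement regions follows Chen et al. [2020]. Guessing the signs of a small sample goes back to Arora et al. [1995]. Section 5 uses rescaling in the style of Dunagan and Vempala [2008] and Diakonikolas et al. [2021], together with dependent random choice [Fox and Sudakov, 2011]. The main new step is Lemma 2, whose choice of pivot resembles cross approximation of matrices [Goreinov et al., 1997].

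## 2 Problem Setup

Let $\mathcal D$ be a distribution on $\mathcal X$ and let $f:\mathcal X\to\{\pm1\}$ be the target. Write $(g\otimes g')(x,x')=g(x)g'(x')$ and $F=f\otimes f$. Inner products and norms are taken under $\mathcal D$ or $\mathcal D\times\mathcal D$. A *density* is a probability density with respect to $\mathcal D$, and we identify it with its measure. We set $\mathrm{sign}(0)=1$.

### 2.1 Noise Model 1: Pairing Corruption

We observe $(X,X',Q)$, where $X,X'\sim\mathcal D$ are independent. The answer $Q$ is $F(X,X')$, flipped with an unknown probability $\eta(X,X')\le\eta<1/2$. With $\theta=1-2\eta$, this says

$$M(x,x'):=E[Q\mid x,x']=\beta(x,x')F(x,x'),\qquad \theta\le\beta\le1. \tag{1}$$

By swapping the two instances at random, we may assume that $M$ is symmetric.

Discarding $X'$ can lose everything. If $\pi=1/2$ and $|g|\le1$, then $M=\frac{1+\theta}2F+\frac{1-\theta}2\,g\otimes g$ satisfies (1), and $E[Q\mid X]$ is a multiple of the arbitrary function $g$.

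Pairs cannot distinguish $f$ from $-f$, so we measure a classifier $h$ by

$$r(h)=\min\{\mathcal D(h\ne f),\ \mathcal D(h\ne -f)\}.$$

Let $S(h)=\langle M,h\otimes h\rangle$. The *pair error* $P(Q\ne h(X)h(X'))$ equals $(1-S(h))/2$. Since $h\otimes h$ and $F$ disagree with probability $2r(h)(1-r(h))$,

$$2\theta\, r(h)\le S(f)-S(h)\le4\,r(h). \tag{2}$$

Thus maximizing $S$ recovers $f$, and the difficulty is computational.

### 2.2 Noise Model 2: Labeling Corruption

Noisy labels at *level* $\lambda>0$ satisfy

$$E[\tilde Y\mid x]=b(x)f(x),\qquad \lambda\le b\le1,$$

with $b$ unknown. This is Massart noise with flip rate at most $(1-\lambda)/2$. Comparing two such labels gives $Q=\tilde Y\tilde Y'$, which satisfies (1) with $\beta=b\otimes b$ and $\theta=\lambda^2$. All our results for pairs therefore cover this model too.

### 2.3 Learners

A *problem* is a family of pairs $(\mathcal D,f)$ indexed by a size parameter $n$. An *SQ learner* [Kearns, 1998] may draw unlabeled instances and ask for the following values, each up to an adversarial error:

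- A label learner asks for $E[\tilde Y\phi(X)]$, where $|\phi|\le1$.
- A pair learner asks for $E[Q\psi(X,X')]$, where $|\psi|\le1$.

A learner has *complexity* $N\ge n$ if it tolerates error $1/N$, runs in time $N$, and its queries and output can be evaluated in time $N$. It must reach error $\epsilon$ with probability $2/3$, where error means $\mathcal D(h\ne f)$ for labels and $r(h)$ for pairs. It is *efficient* if $N$ is polynomial in $n$, $1/\epsilon$, and $1/\lambda$ or $1/\theta$. An efficient SQ learner can be run on samples in polynomial time.

Arithmetic has unit cost. "With high probability" means that the failure probability can be made inverse polynomial at a logarithmic cost, and we take union bounds over polynomially many such events.

## 3 Auditing Approach

We fit a model of $M$ and then extract a classifier from it. Fix parameters

$$0<\kappa\le\theta/2,\qquad L\ge1,\qquad 0<\nu\le(\kappa/100)^3,\qquad \zeta=\nu^2,\qquad \delta=\zeta^2/L^4 .$$

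A *dictionary* $\Phi$ is a finite set of functions $\mathcal X\to[-1,1]$. It **certifies** a density $\sigma$ if $\sigma\le L$ and

$$\|f\sigma-\ell\|_1\le\zeta\quad\text{for some }\ \ell=\sum_{\phi\in\Phi}t_\phi\phi\ \text{ with }\ \sum_\phi|t_\phi|\le L .$$

Mixtures of certified densities are certified. The algorithm will know $\Phi$, but never $\sigma$ or $\ell$.

A *model* is a symmetric function $\hat M:\mathcal X^2\to[-1,1]$. Given a model, define

$$H=\mathrm{sign}\,\hat M,\qquad R=\{|\hat M|<\theta-\kappa\},\qquad \omega=\min\{1,\ \theta/(2|\hat M|)\},$$

$$A_{u,v}(x,x')=\omega(x,x')\,H(x,x')\,H(x,v)\,H(u,x'),$$

$$\Gamma(A)=\max_{\phi,\phi'\in\Phi}\big|\langle M-\hat M,\ A\cdot\phi\otimes\phi'\rangle\big|.$$

The model **passes the audit** on $\Phi$ if each of $\Gamma(1_R)$, $\Gamma(\omega)$ and $E_{u,v\sim\mathcal D}\,\Gamma(A_{u,v})$ is at most $\delta$.

**Lemma 1:** Suppose that in each round a dictionary is chosen, possibly depending on the current model. Starting from $\hat M=0$, with high probability we reach within $16/\delta^2+1$ rounds a model that passes the audit on that round's dictionary. Each round uses $\mathrm{poly}(|\Phi|,1/\delta)$ pair queries of tolerance $\Omega(\delta)$.

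*Proof.* Draw $\tilde O(1/\delta)$ random pairs $(u,v)$. Consider the tests $\psi=A\cdot\phi\otimes\phi'$, where $A$ is $1_R$, $\omega$ or a sampled $A_{u,v}$. Estimate each $\langle M-\hat M,\psi\rangle$ within $\delta/8$.

If some estimate exceeds $3\delta/8$ in absolute value, symmetrize that $\psi$. Add $\pm\frac\delta4\psi$ to $\hat M$, with the sign of the estimate, and clip to $[-1,1]$. This decreases $\|M-\hat M\|_2^2$ by at least $\delta^2/16$. That quantity starts at most $1$.

Otherwise stop. All tested values are then at most $\delta/2$ in absolute value. With high probability, $\Gamma(A_{u,v})>\delta/2$ on at most a $\delta/4$ fraction of all $(u,v)$. Since $\Gamma(A_{u,v})\le2$, the audit is passed. ∎

Further tests $|\psi|\le1$ may be added in each round. The final model then also satisfies $|\langle M-\hat M,\psi\rangle|\le\delta$ for the tests of its round.

In our applications, every function uses earlier models only at pairs formed from its own arguments and stored sample points. We evaluate $\hat M(x,x')$ by tabulating the successive models on all pairs from $\{x,x'\}$ and the stored points. This takes polynomial time.

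The next lemma is the main step. An audited model is credible on the set where two of its rows disagree, so each row should beat the other there. But no row can beat the one that is most correlated with $f$. Hence the rows agree up to sign.

**Lemma 2:** Let $\hat M$ pass the audit on $\Phi$, and let $\Phi$ certify $\mu$ and $\sigma$. Write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\mu\times\sigma$. Then $\mathbb P(R)\le\nu$ and $\mathbb E[FH]\ge\theta/2$. Moreover, there are $a,a':\mathcal X\to\{\pm1\}$ with

$$\mathbb P(H\ne a\otimes a')\le\nu .$$

*Proof.* Define the seminorm

$$\Delta(A)=\big|\mathbb E[A(\beta-F\hat M)]\big|=\big|\langle M-\hat M,\ A\cdot(f\mu)\otimes(f\sigma)\rangle\big| .$$

It satisfies $\Delta(A)\le2\mathbb E|A|$. Replacing $f\mu$ and $f\sigma$ by their approximations from $\Phi$ changes their tensor product by at most $2\zeta+\zeta^2$ in $L_1$. Therefore

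$$\Delta(A)\le L^2\Gamma(A)+5\zeta\qquad\text{whenever }|A|\le1. \tag{3}$$

In particular, $\Delta(1_R)\le6\zeta$ and $\Delta(\omega)\le6\zeta$.

*Step 1: the model is confident.* We have

$$\theta\,\mathbb P(R)\le\mathbb E[1_R\beta]\le(\theta-\kappa)\mathbb P(R)+6\zeta,$$

so $\mathbb P(R)\le6\zeta/\kappa\le\nu$.

*Step 2: it is credible under reweighting.* Everywhere, $\omega\ge\theta/2$ and $|\omega\hat M-\frac\theta2H|\le\frac\theta21_R$. For any function $0\le T\le2$, it follows that

$$\tfrac{\theta^2}2\,\mathbb ET\le\mathbb E[\omega T\beta]\le\tfrac\theta2\,\mathbb E[TFH]+\theta\,\mathbb P(R)+\Delta(\omega T).$$

Hence

$$\theta\,\mathbb ET\le\mathbb E[TFH]+12\zeta/\kappa+2\Delta(\omega T)/\theta. \tag{4}$$

Taking $T=1$ gives $\mathbb E[FH]\ge\theta-18\zeta/\kappa\ge\theta/2$.

*Step 3: the best rows.* Let $p(x)=E_{v\sim\sigma}[H(x,v)f(v)]$, so that $\mathbb E[FH]=E_\mu[fp]$. Choose a quantile $s$ with

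$$\mu(|p|>s)\le\zeta\le\mu(|p|\ge s).$$

Since $\theta/2\le E_\mu|p|\le s+\zeta$, we have $s\ge\theta/4$. Let $\mu'$ be $\mu$ conditioned on $|p|\ge s$, so that $\mu'\le L/\zeta$. Let $g$ be $p/s$ clipped to $[-1,1]$, and put

$$g'(x')=E_{u\sim\mu'}[\mathrm{sign}(p(u))\,H(u,x')].$$

Then $E_\mu|sg-p|\le\zeta$, which gives $sE_\mu[fg]\ge\mathbb E[FH]-\zeta>0$. Also $E_\sigma[fg']=E_{\mu'}|p|\ge s$. Multiplying these bounds gives

$$\mathbb E[F\cdot g\otimes g']\ge\mathbb E[FH]-\zeta .$$

So the weight $T=1-H\cdot g\otimes g'$ lies in $[0,2]$ and satisfies $\mathbb E[TFH]\le\zeta$.

*Step 4: this weight has been audited.* The function $A'=\omega H\cdot p\otimes g'$ is bounded by $1$ and equals

$$E_{u,v\sim\mathcal D}\big[\mu'(u)\,\mathrm{sign}(p(u))\,\sigma(v)f(v)\,A_{u,v}\big].$$

Thus $\Gamma(A')\le L^2\delta/\zeta$, and (3) gives $\Delta(A')\le6\zeta$. Using $E_\mu|sg-p|\le\zeta$ again,

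$$\Delta(\omega T)\le\Delta(\omega)+\frac{\Delta(A')+2\zeta}{s}\le\frac{38\zeta}{\theta}.$$

Now (4) yields $\theta\,\mathbb ET\le\zeta+12\zeta/\kappa+76\zeta/\theta^2$. Hence $\mathbb ET\le13\zeta/\kappa^3\le\nu$. Finally, $T\ge1$ wherever $H\ne\mathrm{sign}(g)\otimes\mathrm{sign}(g')$. ∎

The factors in Lemma 2 depend on the densities. We need one explicit classifier that works for all of them, including densities found after the classifier is chosen.

Let $J$ be the least odd integer with $J\ge8\log(2L/\nu)/\log(1/\nu)$. Draw *anchors* $u_1,\dots,u_J\sim\mathcal D$ and form the $2^J$ classifiers

$$x\mapsto\mathrm{sign}\sum_{j=1}^J\pm H(u_j,x).$$

Repeat this $\tilde O(L^J)$ times, and call the resulting list $\mathcal H$.

**Lemma 3:** Fix a model $\hat M$ and a density $\mu\le L$. With high probability, some $h\in\mathcal H$ has the following property. For every dictionary that certifies $\mu$ and on which $\hat M$ passes the audit, and for every density $\sigma$ that it certifies:

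1. $E_\sigma[fh]\ge\theta/4$;
2. $(\sigma\times\sigma)\{\hat M\cdot h\otimes h<\theta-\kappa\}\le56\sqrt\nu$.

*Proof.* We use one elementary fact. Suppose two sign products disagree with probability at most $t$ under a product measure. Then their first factors disagree, up to a global sign, with probability at most $t$. To see this, fix the best value of the second argument. The same holds for the second factors.

If no dictionary as in the statement exists, there is nothing to prove. Otherwise Lemma 2 gives $a,a'$ with $(\mu\times\mu)(H\ne a\otimes a')\le\nu$. Fix them, with signs chosen so that $E_\mu[fa]\ge0$. Define

$$h^*(x)=\mathrm{sign}\,E_{u\sim\mu}[a(u)H(u,x)],\qquad e(x)=P_{u\sim\mu}\big(H(u,x)\ne a(u)h^*(x)\big).$$

Suppose the anchors are drawn from $\mu$, and let $h=\mathrm{sign}\sum_ja(u_j)H(u_j,\cdot)$. If $e(x)\le\sqrt\nu$, then

$$P\big(h(x)\ne h^*(x)\big)\le2^J\nu^{J/4}\le\nu^{J/8}\le\nu/(2L).$$

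By Markov's inequality, with probability at least $1/2$,

$$\mathcal D\big(h\ne h^*,\ e\le\sqrt\nu\big)\le\nu/L. \tag{5}$$

For anchors drawn from $\mathcal D$, this event has probability at least $L^{-J}/2$. So with high probability some $h\in\mathcal H$ satisfies (5). This condition involves neither the dictionary nor $\sigma$.

Now take any dictionary and $\sigma$ as in the statement, and let $\bar\sigma=(\mu+\sigma)/2$. Lemma 2 on $\mu\times\bar\sigma$ gives a product $a_1\otimes a_1'$ that differs from $H$ with probability at most $2\nu$ under both $\mu\times\mu$ and $\mu\times\sigma$. By the elementary fact, $a$ is within $3\nu$ of $\pm a_1$ under $\mu$. Hence $H$ is within $5\nu$ of $\pm a\otimes a_1'$ under $\mu\times\sigma$.

Since $h^*$ is the best second factor for $a$, we get $E_\sigma e\le5\nu$. Together with (5) and $\sigma\le L$, this gives $\sigma(h\ne h^*)\le\nu+5\sqrt\nu$. Therefore

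$$(\mu\times\sigma)(H\ne a\otimes h)\le6\sqrt\nu. \tag{6}$$

By Lemma 2 and (6),

$$E_\mu[fa]\,E_\sigma[fh]\ge\theta/2-12\sqrt\nu\ge\theta/4 .$$

As $0\le E_\mu[fa]\le1$, part 1 follows.

For part 2, take $a_2\otimes a_2'$ within $\nu$ of $H$ under $\bar\sigma\times\bar\sigma$. Since $H$ is symmetric, $a_2$ is within $2\nu$ of $\pm a_2'$ under $\bar\sigma$. Inequality (6) also holds for $\bar\sigma$. Comparing $a_2\otimes a_2'$ with $a\otimes h$ under $\mu\times\bar\sigma$ shows that $a_2'$ is within $2\nu+6\sqrt\nu$ of $\pm h$ under $\bar\sigma$. Thus $H$ is within $13\sqrt\nu$ of $\pm h\otimes h$ under $\bar\sigma\times\bar\sigma$.

A minus sign would give $E_{\bar\sigma\times\bar\sigma}[FH]\le26\sqrt\nu<\theta/2$, contradicting Lemma 2. So the sign is plus. Including $R$, the set in part 2 has mass at most $14\sqrt\nu$ under $\bar\sigma\times\bar\sigma$. Its mass under $\sigma\times\sigma$ is at most four times this. ∎

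## 4 Label Simulation Approach

We now obtain the dictionary from a label learner, by pretending that a guess $h$ is the truth. Either the learner succeeds anyway, or its queries expose a density on which the guess is poor.

**Lemma 4:** Let $c=\zeta/4$. Let $\mathcal A$ be a label learner for noise level $\lambda=c^2$, with complexity $N$ and error $\epsilon'$. Set $L=4N$ and $\tau=1/L$.

Given $h:\mathcal X\to[-1,1]$, run $\mathcal A$ independently $\tilde O(N^2)$ times, for at most $N$ steps each. Answer each query $\phi$ by an estimate of $c\langle\phi,h\rangle$ within $\tau$. With high probability, at least one of the following holds:

1. some run outputs a classifier with error at most $\epsilon'$;
2. the set $\Phi$ of all queries certifies a density $\sigma$ with $E_\sigma[fh]\le\zeta$.

*Proof.* Call $b:\mathcal X\to[\lambda,1]$ *compatible* if $|\langle\phi,bf-ch\rangle|\le\tau$ for every $\phi\in\Phi$. We first show that, with high probability, either alternative 1 holds or no compatible $b$ exists. This needs an argument because a compatible $b$ may depend on the learner's randomness.

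For the analysis only, start with $b_1=1$. Suppose run $t$ asks some $\phi$ with $|\langle\phi,b_tf-ch\rangle|>2\tau$. Then subtract $\pm\tau f\phi$ from $b_t$, with the sign of that inner product, and clip to $[\lambda,1]$ to obtain $b_{t+1}$. Otherwise let $b_{t+1}=b_t$. Each update reduces the squared distance to every compatible $b$ by at least $\tau^2$. So a compatible $b$ allows at most $\tau^{-2}$ updates.

The function $b_t$ is fixed before run $t$. If that run causes no update and its estimates are accurate, then its answers are within $3\tau\le1/N$ of the true answers for noise $b_t$. Given the past, each run therefore has probability at least $2/3$ of causing an update, producing a good output, or using an inaccurate estimate. With high probability all estimates are accurate, and we see a good output or more than $\tau^{-2}$ updates. This proves the claim.

Suppose now that no compatible $b$ exists. The convex set of vectors $(\langle\phi,bf-ch\rangle)_{\phi\in\Phi}$ then misses the cube $[-\tau,\tau]^\Phi$. A separating hyperplane gives $\ell=\sum t_\phi\phi$, with $\sum|t_\phi|=1$, such that

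$$\langle\ell,bf-ch\rangle\ge\tau\qquad\text{for all }b:\mathcal X\to[\lambda,1].$$

Let $P_+$ and $P_-$ be the expectations of the positive and negative parts of $f\ell$. Taking $b=\lambda$ where $f\ell\ge0$, and $b=1$ elsewhere, gives

$$c^2P_+-P_--c\langle\ell,h\rangle\ge\tau .$$

In particular, $\langle\ell,h\rangle\le cP_+$. Since $|\langle\ell,h\rangle|\le P_++P_-$, we also have $(c^2+c)P_+\ge\tau+(1-c)P_-$. Hence $P_+\ge\tau$ and $P_-\le3cP_+$.

The density $\sigma=(f\ell)_+/P_+$ is at most $L$, and $\|f\sigma-\ell/P_+\|_1=P_-/P_+\le3c$. So $\sigma$ is certified, and $E_\sigma[fh]\le c+3c=\zeta$. ∎

**Theorem 1:** Let $0<\nu\le(\theta/200)^3$. Suppose a problem has an SQ label learner of complexity $N$ that reaches error $\theta\epsilon/8$ at noise level $\nu^4/16$. Then it has an SQ pair learner that reaches $r(h)\le\epsilon$ under every noise satisfying (1), with complexity

$$(N/\nu)^{O\left(1+\frac{\log N}{\log(1/\nu)}\right)}\,\mathrm{poly}(1/\epsilon).$$

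*Proof.* Set $\kappa=\theta/2$ and $L=4N$. The algorithm is as follows.

1. Apply Lemma 4 with $h=0$, and let $\Phi_0$ be the set of queries.
2. Run the rounds of Lemma 1. In each round, build $\mathcal H$ from the current model and apply Lemma 4 to every $h\in\mathcal H$. The dictionary consists of $\Phi_0$ and all these queries.
3. Among all outputs of the label learner, return the one with the largest value of $S$, estimated within $\theta\epsilon/2$.

We claim that, with high probability, some output has error at most $\theta\epsilon/8$. If step 1 produces none, then $\Phi_0$ certifies a density $\mu$. Apply Lemma 3 with this $\mu$ in every round.

In the last round the audit is passed. Hence some $h\in\mathcal H$ has $E_\sigma[fh]\ge\theta/4>\zeta$ for every certified $\sigma$. This excludes alternative 2 of Lemma 4 for that $h$, which proves the claim.

By (2), the good output has $S\ge S(f)-\theta\epsilon/2$. The returned classifier therefore has $S\ge S(f)-3\theta\epsilon/2$, and (2) gives $r\le\epsilon$.

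There are $\mathrm{poly}(N/\nu)$ rounds. In each, the list and the dictionary have size $(N/\nu)^{O(J)}$, where $J=O(1+\log N/\log(1/\nu))$. ∎

**Theorem 2 (Equivalence):** A problem has an efficient SQ learner from pairs with instance-dependent noise if and only if it has an efficient SQ learner from labels with instance-dependent noise.

*Proof.* Given an efficient label learner, apply Theorem 1 with $\nu=(\theta\epsilon/(200n))^3$. Then $N\le\nu^{-O(1)}$, so the exponent is constant and the pair learner is efficient.

Conversely, let $m=bf$ be the mean of the noisy label. We simulate the pair learner on $M=m\otimes m$, which satisfies (1) with $\theta=\lambda^2$.

For a pair query $\psi$, put $p(x)=\langle\psi(x,\cdot),m\rangle$. The required answer is $\langle p,m\rangle$, and each value $p(x)$ is itself a label query. For independent $v_1,\dots,v_k\sim\mathcal D$,

$$E\Big\|p-\frac1k\sum_jm(v_j)\psi(\cdot,v_j)\Big\|_2^2\le\frac1k .$$

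Fit $\hat p=\frac1k\sum_jt_j\psi(\cdot,v_j)$, with $t\in[-1,1]^k$, by least absolute deviations to queried values of $p$ at fresh instances. This is a linear program. By Markov's inequality and uniform convergence over the cube, polynomially large $k$ and sample size make both $\|\hat p-p\|_1$ and the failure probability as small as any prescribed inverse polynomial. The label query $\hat p$ then answers $\psi$.

We obtain $h$ with $r(h)\le\min\{\epsilon,\lambda/8\}$. The correctly signed version of $h$ has $\langle h,m\rangle\ge3\lambda/4$, so one more query fixes the sign. The small loss in success probability is recovered by first repeating the pair learner and selecting with (2). ∎

**Corollary 1:** Under any isotropic log-concave distribution on $\mathbb R^d$, a homogeneous halfspace can be learned to $r(h)\le\epsilon$ from pairs satisfying (1), in time $\mathrm{poly}(d,1/\epsilon,1/\theta)$.

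*Proof.* It suffices to give the known label learner [Diakonikolas et al., 2020] in SQ form. We use the following facts about these distributions [Lovász and Vempala, 2007]. One-dimensional marginals have density at most $1$ and exponential tails. Two-dimensional marginals have density bounded below by a constant on a disc of constant radius about the origin. The first fact also implies that halfspaces at angle $\vartheta$ disagree with probability $O(\sqrt\vartheta)$.

Let $w$ be the unit normal of $f$. For a unit vector $v$ at angle $\vartheta$ from $w$, put

$$g(v)=E\big[\tilde Y\,1\{|v\cdot X|\le s\}\,(X-(v\cdot X)v)\big].$$

Then $g(v)\perp v$ and $\|g(v)\|\le1$. For an absolute constant $c_0>0$ and all sufficiently small $s$,

$$w\cdot g(v)\ge\lambda E\big[1\{|v\cdot X|\le s\}\,|w\cdot X|\big]-s\,P(|v\cdot X|\le s)\ge c_0\lambda s\sin\vartheta-2s^2 .$$

With $s=c_0\lambda\alpha/4$, this is at least $2s^2$ whenever $\sin\vartheta\ge\alpha$. Truncated queries give an estimate $\hat g(v)\perp v$ within $s^2$.

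Start from a unit vector $V$ and iterate $V\leftarrow V+\hat g(V/\|V\|)$. While $\sin\vartheta\ge\alpha$, each step increases $w\cdot V$ by at least $s^2$ and $\|V\|^2$ by at most $4$. So some iterate among the first $O(s^{-4})$ has $\sin\vartheta<\alpha$. Take $\alpha$ to be a small multiple of $(\lambda\epsilon)^2$, and select among the iterates and their negatives by correlation with $\tilde Y$. ∎

**Remark 1:** For constant $\theta$, Theorem 1 needs a label learner at only one constant noise level. It then gives complexity $N^{O(\log N)}\mathrm{poly}(1/\epsilon)$.

**Remark 2:** The label learner must in general tolerate more noise than the pairs contain. Let $x=(i,z_1,z_2)$ be uniform on $[n]\times\{0,1\}^n\times\{0,1\}^n$. For nonzero $s\in\{0,1\}^n$, let $\chi_s=-1$ if $s\cdot z_1$ and $s\cdot z_2$ are both odd, and $\chi_s=1$ otherwise. Put $f_s=(-1)^{s_i}\chi_s$.

We have $(-1)^{s_i}E[\tilde Y\mid i]\ge(3\lambda-1)/4$. So this class is SQ-learnable from labels at every fixed flip rate below $1/3$. Now consider

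$$M_s=\tfrac45(-1)^{s_i+s_{i'}}\big(\chi_s\otimes\chi_s-\tfrac14\big),$$

which satisfies (1) with $\eta=1/5$. Distinct $\chi_s$ are independent and have mean $1/2$, so the $M_s$ are orthogonal. By Bessel's inequality, the answer $0$ to a query of tolerance $\tau$ is valid for all but $\tau^{-2}$ targets. Distinct targets have correlation at most $1/4$ in absolute value. Reaching $r(h)\le1/8$ from pairs therefore needs SQ complexity $2^{\Omega(n)}$.

## 5 Rescaling Approach for Arbitrary Distributions

Without distributional assumptions, the known efficient label learners for halfspaces guarantee only an error equal to the noise bound plus $\epsilon$. We now obtain the same guarantee from pairs.

Let $\|x\|\le1$ and $f(x)=\mathrm{sign}(w\cdot x)$, where $\|w\|=1$ and $|w\cdot x|\ge\gamma$ almost surely. The running time will depend only on $\log(1/\gamma)$, so $\gamma$ may be exponentially small. Put $K=10d$.

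**Lemma 5:** Let $B\subseteq\mathcal X$ be a set with a membership test and $\mathcal D(B)\ge\alpha$. Let $L\ge K\sqrt d/\alpha$. From unlabeled data, with $\mathrm{poly}(d,\log(1/\gamma),1/\alpha)$ operations and membership tests, we can compute a dictionary that with high probability certifies a density $\sigma\le K1_B/\mathcal D(B)$.

*Proof.* All expectations in this proof are conditional on $B$. Start with $U=I$, and write

$$\hat x=\frac{Ux}{\|Ux\|},\qquad \hat w=\frac{U^{-\top}w}{\|U^{-\top}w\|},\qquad \Sigma=E[\hat x\hat x^\top].$$

In each step, add the coordinates of $1_B(x)\hat x$ to the dictionary. Compute an empirical second-moment matrix $C$ of $\hat x$ with $\|C-\Sigma\|_{\mathrm{op}}\le1/(100d)$, and replace $U$ by $(I-C/2)U$.

The potential $E\ln(\|Ux\|^2\|U^{-\top}w\|^2)$ starts at most $0$ and is always at least $2\ln\gamma$. The matrix $C$ is positive semidefinite with trace $1$, so

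$$(I-C/2)^2\preceq I-\tfrac34C,\qquad (I-C/2)^{-2}\preceq I+3C,\qquad \mathrm{tr}(C\Sigma)\ge0.99/d .$$

If $\hat w^\top\Sigma\hat w<1/K$, the potential therefore changes by at most $-0.74/d+0.33/d$. Within $5d\ln(1/\gamma)+1$ steps we must have $\hat w^\top\Sigma\hat w\ge1/K$, and hence $E|\hat w\cdot\hat x|\ge1/K$.

At that step, let $\sigma$ be proportional to $1_B|\hat w\cdot\hat x|$. It obeys the stated bound. Since $\hat w\cdot\hat x$ has sign $f$, the function $f\sigma$ is exactly a combination of dictionary elements. Its coefficients have absolute sum at most $K\sqrt d/\alpha$. ∎

For a symmetric set $G\subseteq\mathcal X^2$, write $G_u=\{x:(u,x)\in G\}$.

**Lemma 6:** Let $\sigma\le L$ be a density with $(\sigma\times\mathcal D)(G)\ge\alpha$. With probability at least $\alpha/(4L)$ over $u\sim\mathcal D$, both of the following hold:

- $\mathcal D(G_u)\ge\alpha/4$;
- every density $\sigma'\le K1_{G_u}/\mathcal D(G_u)$ has $(\sigma\times\sigma')(G)\ge\alpha/(8K)$.

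*Proof.* Let $Z=\{x:\sigma(G_x)<\alpha/(4K)\}$. For $u\sim\sigma$, we have $E\,\mathcal D(G_u\cap Z)\le\alpha/(4K)$. So the variable

$$\mathcal D(G_u)-2K\,\mathcal D(G_u\cap Z)$$

has mean at least $\alpha/2$ and is at most $1$. It is at least $\alpha/4$ with probability at least $\alpha/4$. On that event $\sigma'(Z)\le1/2$, and both conclusions follow. Drawing $u$ from $\mathcal D$ instead loses at most a factor $L$. ∎

**Theorem 3:** For every such $\mathcal D$ and $f$, and every noise satisfying (1), an algorithm running in time $\mathrm{poly}(d,\log(1/\gamma),1/\epsilon,1/\theta)$ returns with high probability a classifier $h:\mathcal X\to\{\pm1\}$ with

$$P\big(Q\ne h(X)h(X')\big)\le\eta+\epsilon .$$

*Proof.* Assume $\epsilon\le1$, and set

$$\kappa=\frac{\min\{\epsilon,\theta\}}2,\qquad \alpha_1=\frac{\epsilon}{16K},\qquad \alpha_2=\frac{\alpha_1}{8K},\qquad L=\frac{8K\sqrt d}{\alpha_1},$$

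$$\nu=\min\{(\kappa/100)^3,\ (\alpha_2/250)^2,\ 1/L\}.$$

Then $J=O(1)$. Lemma 5 with $B=\mathcal X$ gives a dictionary $\Phi_0$ that certifies a density $\mu$.

Run the rounds of Lemma 1. In each round, build $\mathcal H$, include $\Phi_0$, and do the following for every $h\in\mathcal H$:

1. Add the test $h\otimes h$.
2. Let $G=\{\hat M\cdot h\otimes h<\theta-\kappa\}$, and draw two independent batches of $\tilde O(L/\alpha_1)$ instances $u$.
3. By sampling, keep every $u$ with $\mathcal D(G_u)\ge\alpha_1/4$ and none with $\mathcal D(G_u)<\alpha_1/8$. Add the dictionary of Lemma 5 for each retained set $G_u$.

Consider the last round and the classifier $h$ given by Lemma 3. Suppose that $(\mathcal D\times\mathcal D)(G)\ge\epsilon/2$.

By Lemma 6 with $\sigma=1$, and the symmetry of $G$, the first batch yields a certified $\sigma_1$ with $(\sigma_1\times\mathcal D)(G)\ge\alpha_1$. By Lemma 6 with $\sigma=\sigma_1$, the second batch yields a certified $\sigma_2$ with $(\sigma_1\times\sigma_2)(G)\ge\alpha_2$. Both steps hold with high probability in every round. The certified density $\sigma=(\sigma_1+\sigma_2)/2$ then has

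$$(\sigma\times\sigma)(G)\ge\alpha_2/4>56\sqrt\nu,$$

contradicting part 2 of Lemma 3.

So $G$ has mass below $\epsilon/2$. The added test now gives

$$S(h)\ge\langle\hat M,h\otimes h\rangle-\delta\ge\theta-\kappa-\epsilon-\delta .$$

Return the member of $\mathcal H$ with the largest $S$, estimated within $\epsilon/8$. It has $S\ge\theta-2\epsilon$, so its pair error is at most $\eta+\epsilon$. ∎

**Remark 3:** The pair error is at least $(1-\eta)\,2r(h)(1-r(h))$. So the clean error in Theorem 3 satisfies

$$2r(h)(1-r(h))\le\frac{\eta+\epsilon}{1-\eta}.$$

For small $\eta$ and $\epsilon$, this bounds $r(h)$ by about $(\eta+\epsilon)/2$. If every pair is flipped with probability exactly $\eta$, then (2) gives $r(h)\le\epsilon/\theta$.

**Remark 4:** Under labeling corruption with flip rate at most $\eta_0$, we have $\eta=2\eta_0(1-\eta_0)$. A classifier with error $e$ on the noisy labels has pair error $2e(1-e)$. Theorem 3 therefore recovers the $\eta_0+\epsilon$ guarantee for labels, and any better bound for pairs would improve that guarantee. Evidence against such an improvement is known for SQ learners [Nasser and Tiegel, 2022] and, up to a constant factor, under subexponential hardness of Learning with Errors [Diakonikolas et al., 2022].

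## 6 Prior and Noise Parameters

The only information about the noise that the algorithms need is an upper bound $\eta$. They never use the class prior, and the model $\hat M$ only has to pass the audit rather than approximate $M$ pointwise.

The global sign must come from elsewhere. If the majority class is known and $r(h)<|\pi-1/2|$, unlabeled data determine it. If $r(h)\le\lambda/8$, then $O(\lambda^{-2})$ labels at noise level $\lambda$ determine it with constant confidence.

## 7 Conclusion and Future Work

For SQ learners, S-D pairs with instance-dependent noise support efficient learning of exactly the same problems as class labels with instance-dependent noise. For halfspaces, the distribution-free guarantee for labels also holds for pairs.

The results are theoretical, and the polynomials are large. The reduction does not cover label learners outside the SQ model, and the classifier in Theorem 3 need not be a halfspace. It remains open whether the quasi-polynomial bound in Remark 1 can be made polynomial, and what happens when the two members of a pair are dependent.

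## References

- S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.
- H. Bao, G. Niu and M. Sugiyama. Classification from pairwise similarity and unlabeled data. *ICML*, 2018.
- H. Bao, T. Shimada, L. Xu, I. Sato and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022.
- S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*, 2020.
- S. Dan, H. Bao and M. Sugiyama. Learning from noisy similar and dissimilar data. arXiv:2002.00995, 2020.
- I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.
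- I. Diakonikolas, D. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
- I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.
- J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.
- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences*, 2012.
- J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.
- S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 1997.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
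- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- S. Maheshwara and N. Manwani. RoLNiP: Robust learning using noisy pairwise comparisons. arXiv:2303.02341, 2023.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.
- T. Shimada, H. Bao, I. Sato and M. Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. arXiv:1904.11717, 2019.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- S. Wu, X. Xia, T. Liu, B. Han, M. Gong, N. Wang, H. Liu and G. Niu. Class2Simi: A noise reduction perspective on learning with noisy labels. *ICML*, 2021.
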